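\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}
\title{Uniqueness and Fisher Consistency in Clustering Based on Robust Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
K-Tau, proposed by \citet{GYZ}, places $K$ centers so as to minimize a tau
scale of the distances to the nearest center. Its consistency, like that of
trimmed K means, was proved assuming that the population criterion has a single
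minimizer. The classical results that verify this assumption, or locate the
minimizer, need a convex loss, whereas robust scales are built from bounded
losses. We remove the convexity requirement in two models. For two spherical
Gaussian clusters with a common variance, in any dimension and at any
separation, the best two centers can be taken on the line through the means,
whatever the scale. For equal weights, the K-Tau partition converges to the
Bayes partition for every tuning. For a log-concave density on the line and any
$K$, every tail probability of the distance is a convex function of the quantile
levels of the centers. Hence the estimating equations of any increasing loss
have only globally optimal solutions, and this property characterizes
log-concavity among smooth positive densities. In the equal weight Gaussian
model, and for log-concave densities with one mode, the minimizer is unique for
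trimmed K means, for all M scales, and for all but countably many members of a
one-parameter family of tau scales. Exceptional members can occur.
\end{abstract}

\section{Introduction}

Many clustering procedures summarize a distribution $F$ on $\mathbb{R}^p$ by a
set $\cA$ of $K$ centers and assign each point to the closest one. Put
\[
D(\bx,\cA)=\min_{\boldsymbol{\mu}\in\cA}\|\bx-\boldsymbol{\mu}\|.
\]
K means minimizes the mean square of $D$. To resist outliers, \citet{CGM} trim
the largest distances. \citet{GYZ} view both procedures as the minimization of a
\emph{scale} of $D$, and their K-Tau procedure uses the tau scale of \citet{YZ}.

The consistency theorems for these three procedures \citep{Pollard81,CGM,GYZ}
have the same form: if the population criterion has a unique minimizer, then the
sample centers converge to it. In \citet{GYZ} uniqueness is hypothesis A2, and
the minimizer serves as the definition of the true centers. We ask what these
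centers are. Does A2 hold at standard models? When the data do come from two
Gaussian groups, does K-Tau find the right partition, however it is tuned and
however much the groups overlap? With a bounded loss the answers are not
automatic. Even for one center and a symmetric density, the minimizer can fail
to be unique and the estimator can be inconsistent \citep{FD}.

For $K=1$, positive answers follow from the theorems of \citet{Anderson} and
\citet{Ibragimov}. For $K\geq2$, the results we know of use convexity. On the
line, a log-concave density has a unique stationary set of centers for the
squared loss and for convex losses \citep{Fleischer,Trushkin,Kieffer}. See
\citet{LP} for the Hessian at that set and \citet{BP} for Bregman divergences.
\citet{NP} study convexity of the two-group squared error as a function of the
cut. In higher dimensions, the position of the K means centers is described by
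\citet{TLF} for elliptical distributions and by \citet{YS} for location mixtures
of spherical distributions. These descriptions use the fact that each center is
the mean of its cluster.

We work instead with the whole distribution of $D$, and prove inequalities that
hold for every radius at once. The shape of the loss then plays no role.

Section 2 defines the criteria and their estimating equations. Section 3 treats
two Gaussian clusters, and Section 4 treats log-concave densities. Section 5
gives a tau scale for which A2 fails. Appendix I contains facts common to both
models, and Appendices II and III contain the proofs of the theorems.

\section{Population centers}

\subsection{Scale functionals}

Let $\bx\sim F$, where $F$ has a density, and let $\cA$ be a nonempty set of at
most $K$ points. Write $D=D(\bx,\cA)$ and
\[
T(r,\cA)=P(D>r),\qquad r>0 .
\]
We say that $\cB$ \emph{dominates} $\cA$ if $T(r,\cB)\leq T(r,\cA)$ for all $r$.
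The domination is \emph{strict} if, in addition, the inequality is strict for
all sufficiently small $r$. A scale is symmetric and monotone in the distances,
so no scale prefers $\cA$ to a set that dominates it.

A \emph{loss} is a function $\rho(r)=\int_0^r\psi$, where for some
$c\in(0,\infty]$ the function $\psi$ is positive on $(0,c)$ and zero on
$(c,\infty)$. For integrability we require $\psi(r)\leq C(r^{-\varepsilon}+r^C)$
for some $C>0$ and $0\leq\varepsilon<1$. We consider four criteria.
\medskip

1) The \emph{risk} of a loss,
$R_\rho(\cA)=E\rho(D)=\int_0^\infty\psi(r)T(r,\cA)\,dr$. This covers the L$_q$
scales for all $q>0$.
\medskip

2) The \emph{trimmed} criterion. For $q>0$, $0<\alpha<1$ and
$T(r_\alpha,\cA)=\alpha$,
\[
V(\cA)=E\left[D^qI(D\leq r_\alpha)\right]
=\int_0^\infty qr^{q-1}\left(T(r,\cA)-\alpha\right)^+dr .
\]
Trimmed K means is the case $q=2$.
\medskip

3) The \emph{M scale} $S_M(\cA)$, the solution $s$ of $E\rho_1(D/s)=1/2$.
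\medskip

4) The \emph{tau scales}
\[
S_\kappa^2(\cA)=S_M^2(\cA)\left[E\rho_2\left(D/S_M(\cA)\right)+\kappa\right],
\qquad\kappa\geq0 .
\]
The K-Tau criterion is $S_0$, in the form used in the appendices of \citet{GYZ}.
Since $E\rho_1(D/S_M)=1/2$, $S_\kappa$ is the tau scale in which $\rho_2$ is
replaced by $\rho_2+2\kappa\rho_1$.
\medskip

Throughout, $\rho_1$ and $\rho_2$ are continuously differentiable losses, with
derivatives $\psi_j$, finite constants $c_j$ and $\rho_j(c_j)=1$. We also assume
the condition of \citet{YZ},
\begin{equation}
2\rho_2(v)-v\psi_2(v)\geq0,\qquad v\geq0. \label{yz}
\end{equation}
It says that $s^2\rho_2(r/s)$ is nondecreasing in $s$. It holds whenever
$\rho_2(v)$ is concave in $v^2$, as in the bisquare family.

We say that $F$ has \textbf{property U} for $K$ if each criterion of type 1, 2
or 3 has exactly one minimizer and, for every $\rho_1$ and $\rho_2$, so does
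$S_\kappa$ for all $\kappa$ outside a countable set.

\subsection{Estimating equations}

Near a given set $\cA$, each criterion behaves to first order like a risk. We
call the corresponding loss the \emph{associated loss} at $\cA$. For criteria
1--4 it is, respectively,
\begin{equation}
\rho(r),\qquad \min(r,r_\alpha)^q,\qquad \rho_1(r/s),\qquad
(A+2\kappa)\rho_1(r/s)+B\rho_2(r/s), \label{assoc}
\end{equation}
where $s=S_M(\cA)$ and
\[
A=E\left[2\rho_2(D/s)-\psi_2(D/s)D/s\right]\geq0,\qquad
B=E\left[\psi_1(D/s)D/s\right]>0 .
\]
These are the population versions of the constants in the estimating equations
of \citet{GYZ}.

Suppose that $p=1$, that $F$ has density $f$, and that $\mu_1<\dots<\mu_K$. Then
\begin{equation}
T(r,\cA)=F(\mu_1-r)+1-F(\mu_K+r)
+\sum_{k=1}^{K-1}\left[F(\mu_{k+1}-r)-F(\mu_k+r)\right]^+ . \label{tail}
\end{equation}
Put $g_k=(\mu_{k+1}-\mu_k)/2$ and $g_0=g_K=\infty$. The equations
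$-\partial R_\rho/\partial\mu_k=0$, $1\leq k\leq K$, are
\begin{equation}
\int_0^\infty\psi(r)\left[f(\mu_k+r)I(r<g_k)-f(\mu_k-r)I(r<g_{k-1})\right]dr=0 .
\label{ee}
\end{equation}

\section{Two Gaussian clusters}

A common covariance matrix $\sigma^2\mathbf{I}$ reduces to $\mathbf{I}$ by a
change of units.

\begin{theorem}
\label{gauss}
Let $K=2$, $p\geq1$ and $F=\pi N(\bth_1,\mathbf{I})+(1-\pi)N(\bth_2,\mathbf{I})$,
with $0<\pi<1$ and $\bth_1\neq\bth_2$.
\begin{enumerate}[(i)]
\item Any pair of centers not contained in the line through $\bth_1$ and
$\bth_2$ is strictly dominated by a pair contained in that line.
\end{enumerate}
Suppose now that $\pi=1/2$, and choose coordinates in which the means are
$\pm\theta\be_1$, where $\theta>0$ and $\be_1=(1,0,\dots,0)$.
\begin{enumerate}[(i)]
\setcounter{enumi}{1}
\item Every minimizer of any of the criteria 1--4, for any $\kappa$, has the
form $\{-t\be_1,t\be_1\}$ with $t>0$.
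\item $F$ has property U.
\item Given $p$, $\rho_1$, $\rho_2$ and $\kappa$, the minimizer of $S_\kappa$ is
unique for all sufficiently large $\theta$.
\item For every $\theta$, $\rho_1$ and $\rho_2$, the hyperplane that separates
the two K-Tau clusters of a random sample from $F$ converges a.s.\ to the Bayes
boundary $\{x_1=0\}$.
\end{enumerate}
\end{theorem}

Part (i) applies to every scale, including the median. Part (ii) is Fisher
consistency of the partition. It does not say that $t=\theta$, which is false
even for K means. Part (v) does not need A2. The proof is in Appendix II.

\section{Log-concave densities}

None of the criteria is convex in the centers in general. On the line, this
turns out to be a matter of coordinates.

\begin{theorem}
\label{line}
Let $p=1$ and $K\geq1$. Let $f$ be log-concave, and let $J$ be the interior of
its support.
\begin{enumerate}[(i)]
\item For every $r>0$, $T(r,\cA)$ is a convex function of
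$\mathbf{u}=(F(\mu_1),\dots,F(\mu_K))$ on $\{0<u_1<\dots<u_K<1\}$. Hence
criteria 1 and 2 are convex in $\mathbf{u}$, and $S_M$ has convex sublevel sets.
\item For every loss, any solution of (\ref{ee}) with centers in $J$ minimizes
$R_\rho$. There is exactly one such solution if $f$ has a single mode or if
$c=\infty$.
\item If $f$ has a single mode, then $F$ has property U. If $f$ is also
symmetric, then so is every minimizer of criteria 1--4, for any $\kappa$.
\end{enumerate}
\end{theorem}

Part (ii) extends the theorem of Fleischer, Trushkin and Kieffer to losses that
are not convex. Some condition on the mode is needed: for a uniform density and
small $c$, the centers can slide without changing the risk. Part (i) rests on
the concavity of $F(F^{-1}(u)+r)$, a known property of log-concave distributions
\citep{Bobkov}. The next result shows that log-concavity is the right hypothesis.

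\begin{theorem}
\label{converse}
Let $f$ be a positive, twice continuously differentiable density on $\mathbb{R}$
that is not log-concave. Then, for some $K$ and some bounded loss, equations
(\ref{ee}) have a solution that is not a local minimizer of the risk.
\end{theorem}

Both theorems are proved in Appendix III.

\section{Example: a tau scale with two minimizers}

The exceptional values of $\kappa$ in property U can occur. Take
$F=\frac12N(-\frac12,1)+\frac12N(\frac12,1)$ and $K=2$. This distribution is
strictly log-concave, so it belongs to both models. By Theorem \ref{gauss} it
suffices to consider centers $\pm t$, for which $D=|Y-t|$ with $Y=|x|$. Write
$s(t)$ for the M scale.

Define $\gamma$ by $\gamma+(1-\gamma)P(Y>100)=1/2$. Choose $\rho_1$ with
$c_1=1$, $\rho_1(0.9)=\gamma$ and $\rho_1(\eta)=\gamma-\eta$, where $\eta>0$ is
small. Let $\rho_2$ be the bisquare with $c_2=1/5$, so that
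$\rho_2(v)\leq75v^2$. Put $t_1=100/3$. We need three bounds.

\begin{enumerate}[(a)]
\item If $D>\max(t,100-t)$, then $Y>100$. Hence $s(t)\leq\max(t,100-t)/0.9$. In
particular $s(50)<56$.

\item Let $t\leq t_1$. The density of $Y$ is at most $0.8$, so
\[
E\rho_1(D/65)\geq(\gamma-\eta)(1-104\eta)+(1-\gamma)P(Y\geq99).
\]
We fix $\eta$ so small that the right side exceeds $1/2$. Then $s(t)>65$.

\item Let $t\geq t_1$. Then $P(D\geq t/2)>0.9$, which forces $s(t)>t/2$. Also
$t/2>s(t)/5$ by (a). Thus $S_0^2(t)\geq0.9\,s^2(t)>250$.
\end{enumerate}

Compare the minima of $S_\kappa^2$ over $[0,t_1]$ and over $[t_1,\infty)$. Both
are continuous in $\kappa\in[0,3]$, since (c) confines the search to a bounded
interval. At $\kappa=0$ the first is smaller, because
$S_0^2(1)\leq75E(Y-1)^2<170$. At $\kappa=3$ the second is smaller, because
$3\cdot65^2>4\cdot56^2$. So they agree at some $\kappa$. Their common value is
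not attained at $t_1$, since
\[
S_\kappa^2(t_1)>(0.9+\kappa)65^2>(1+\kappa)56^2>S_\kappa^2(50).
\]
This $S_\kappa$ therefore has two minimizers, and A2 fails.

The tuning in this example is artificial. We have not determined whether the
particular tuning of \citet{GYZ} can be exceptional in these models, apart from
the case settled by Theorem \ref{gauss}(iv). Our results also leave open the
case $K\geq3$, $p\geq2$.

\section*{Appendix I: Existence and estimating equations}

In this appendix $F$ is as in Theorem \ref{gauss} or Theorem \ref{line}. Its
support is convex and it has moments of all orders. For any $D>0$ with a
continuous distribution, $E\rho_1(D/s)$ decreases continuously from $1$ to $0$.
Where it equals $1/2$ we have $P(0<D<c_1s)>0$, so its derivative $-B/s$ is
negative. Thus $S_M$ is well defined.

\begin{lemma}
\label{basic}
\begin{enumerate}[(a)]
\item Domination does not increase any of the criteria 1--4, and strict
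domination decreases each of them.
\item Suppose that the tail functions $T_n$ of nonnegative variables $D_n$
converge pointwise to $T$. If $T$ is the tail function of a positive continuous
variable $D$, then the M and tau scales of $D_n$ converge to those of $D$. If
$T\equiv1$, they tend to infinity.
\item Each criterion has a minimizer. Every minimizer consists of $K$ distinct
points of the support of $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For criteria 1 and 2 use their integral expressions. Applying the result for
criterion 1 to $\rho_1(\cdot/s)$ gives it for $S_M$. For $S_\kappa$, apply it to
$\rho_2(\cdot/s)$, and then decrease $s$ using (\ref{yz}).

(b) For each $s$ we have
$E\rho_j(D_n/s)=\int\psi_j(v)T_n(sv)\,dv\to\int\psi_j(v)T(sv)\,dv$. By
monotonicity in $s$, the M scales $s_n$ converge to that of $D$ in the first
case and to infinity in the second. In the first case $T_n\to T$ uniformly, so
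$E\rho_2(D_n/s_n)$ converges to the corresponding value for $D$. In the second,
let $\rho_1(v_0)=1/4$. Then $P(D_n/s_n>v_0)\geq1/4$, so
$E\rho_2(D_n/s_n)\geq\rho_2(v_0)/4>0$.

(c) Along a subsequence of a minimizing sequence $\cA_n$, each center converges
or tends to infinity. Let $\cA$ be the set of finite limits. Spheres are null
sets, so $T(r,\cA_n)\to T(r,\cA)$, with $T\equiv1$ if $\cA$ is empty. Fatou's
lemma for criteria 1 and 2, and (b) for criteria 3 and 4, show that $\cA$ is
nonempty and is a minimizer.

A set with fewer than $K$ points is strictly dominated by adding a new point of
the support. So minimizers have $K$ points. The projection of a minimizer onto
the support dominates it, and therefore also has $K$ points. If the projection
moved some center, the domination would be strict.
\end{proof}

\begin{lemma}
\label{first}
Let $\cA$ have $K$ points, let $C$ be one of the criteria, and let $\rho$ be its
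associated loss at $\cA$. There is $a>0$ such that, if $\cA'$ is obtained by
moving each center by at most $h$, then
\[
C(\cA')-C(\cA)=a\left[R_\rho(\cA')-R_\rho(\cA)\right]+o(h).
\]
If $p=1$, every minimizer of $C$ solves (\ref{ee}) for its associated loss.
\end{lemma}

\begin{proof}
There is nothing to prove in the first assertion for criterion 1. For criterion
2, $T(\cdot,\cA)$ is continuous, and is strictly decreasing where its value is
in $(0,1)$. So $r_\alpha$ is unique, and the radius $r_\alpha'$ of $\cA'$ is
within $h$ of it. We have
\begin{equation}
V(\cA')-R_\rho(\cA')+\alpha r_\alpha^q
=\int_{r_\alpha}^{r_\alpha'}qr^{q-1}\left(T(r,\cA')-\alpha\right)dr\geq0 .
\label{trim}
\end{equation}
The integral vanishes for $\cA'=\cA$. It is $o(h)$ because its integrand tends
to zero uniformly.

The distance $D$ is Lipschitz in the centers and, for almost every $\bx$,
continuously differentiable near $\cA$. Thus $G_j=E\rho_j(D/s)$ is continuously
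differentiable in the centers and in $s$. With $\nabla$ denoting the gradient in
the centers, the implicit function theorem gives
\[
\nabla S_M=\frac sB\nabla G_1,\qquad
\nabla S_\kappa^2=s(A+2\kappa)\nabla S_M+s^2\nabla G_2
=\frac{s^2}B\left[(A+2\kappa)\nabla G_1+B\nabla G_2\right].
\]
This proves the first assertion for criteria 3 and 4.

For $p=1$, expression (\ref{tail}) is differentiable at $\cA$ for all but
finitely many $r$, and $-\partial T/\partial\mu_k$ is the bracket in (\ref{ee}).
Since $f$ is bounded and decays at least exponentially, we may differentiate
$\int\psi T\,dr$ under the integral sign.
\end{proof}

\begin{lemma}
\label{U}
Suppose that every minimizer of each of the criteria 1--4 is the only minimizer
of the risk of its associated loss. Then $F$ has property U.
\end{lemma}

\begin{proof}
Let $\cA$ and $\cA'$ minimize the same criterion, and let $\rho$ be the
associated loss at $\cA$. To get $\cA'=\cA$ it suffices to show
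$R_\rho(\cA')\leq R_\rho(\cA)$. This is immediate for criterion 1 and follows
from (\ref{trim}) for criterion 2. For criterion 3 both risks are $1/2$. For
criterion 4 it holds if $S_M(\cA')=S_M(\cA)$, since the two sets then have the
same $G_1$ and the same $G_2$.

So if $S_\kappa$ has two minimizers, their M scales are the endpoints of a
nonempty open interval $I_\kappa$. Suppose that $\cA$ minimizes $S_\kappa$ and
$\cB$ minimizes $S_{\kappa'}$, with $\kappa'>\kappa$. Adding the two optimality
inequalities gives $(\kappa'-\kappa)(S_M^2(\cA)-S_M^2(\cB))\geq0$. Hence the
intervals $I_\kappa$ are disjoint, and there are at most countably many.
\end{proof}

\section*{Appendix II: Two Gaussian clusters}

Let $\bz\sim N(\mathbf{0},\mathbf{I})$. We write $\varphi$ for the standard
normal density in any dimension, and $\Phi$ for the distribution function on the
line.

\subsection*{Lemmas}

The first lemma is a circular symmetrization. The second is a comparison in the
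dispersive order of \citet{LT}.

\begin{lemma}
\label{rotate}
Let $t,r>0$ and $g(\bv)=P\left(D(\bv+\bz,\{\pm t\be_1\})\leq r\right)$. Then
\[
g(\bv)\leq g(\|\bv\|\be_1)=g(-\|\bv\|\be_1),
\]
and the inequality is strict unless $\bv$ is a multiple of $\be_1$.
\end{lemma}

\begin{proof}
By symmetry we may assume $p\geq2$ and
$\bv=\|\bv\|(\cos\beta,\sin\beta,0,\dots,0)\neq\mathbf{0}$, with
$0\leq\beta\leq\pi/2$. Condition on the last $p-2$ coordinates $\by$ of
$\bv+\bz$, and use polar coordinates $(w,\omega)$ for the first two. The event
becomes
\[
2tw|\cos\omega|\geq w^2+t^2+\|\by\|^2-r^2 .
\]
For fixed $w$, up to a null set, this is the union of the arc
$|\omega|\leq\omega_0$ and the opposite arc, for some $\omega_0\in[0,\pi/2]$.
The integral of the density over these arcs is a positive factor, free of
$\beta$, times
\[
\int_{-\omega_0}^{\omega_0}\cosh\left(k\cos(\omega-\beta)\right)d\omega,
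\qquad k=w\|\bv\| .
\]
Its derivative in $\beta$ is
$\cosh(k\cos(\omega_0+\beta))-\cosh(k\cos(\omega_0-\beta))$. Now
\[
\cos^2(\omega_0-\beta)-\cos^2(\omega_0+\beta)=\sin2\omega_0\,\sin2\beta .
\]
So the derivative is nonpositive, and it is negative when
$\omega_0,\beta\in(0,\pi/2)$. Finally, $0<\omega_0<\pi/2$ on a set of positive
measure: take $\|\by\|<r$ and $w$ slightly below $t+(r^2-\|\by\|^2)^{1/2}$.
\end{proof}

\begin{lemma}
\label{contract}
Let $H_\delta(y)=\pi\Phi(y)+(1-\pi)\Phi(y-\delta)$. If $0<\delta\leq\delta'$,
then $H_\delta^{-1}\circ H_{\delta'}$ is $1$-Lipschitz.
\end{lemma}

\begin{proof}
The quantile $y=H_\delta^{-1}(u)$ satisfies
\[
\frac{\partial y}{\partial\delta}
=\frac{(1-\pi)\varphi(y-\delta)}{\pi\varphi(y)+(1-\pi)\varphi(y-\delta)} ,
\]
which is increasing in $y$. So the distance between two quantiles increases with
$\delta$.
\end{proof}

For equal weights, the first coordinate has density
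$f(y)\propto e^{-y^2/2}\cosh\theta y$. It is not log-concave when $\theta>1$,
and the next lemma replaces that property. Put $\ell=\log f$ and
\[
L(y,r)=\ell(y+r)-\ell(y-r)=L(r,y).
\]
We use two facts.
\begin{enumerate}
\item[(F1)] The function $\ell'(y)=-y+\theta\tanh\theta y$ is strictly concave on
$[0,\infty)$ and vanishes at $0$. Thus $\ell'(y)\geq0$, with $y>0$, implies
$\ell'>0$ on $(0,y)$.
\item[(F2)] For $y>0$, $L(y,\cdot)$ is strictly concave on $[0,\infty)$ and
vanishes at $0$. Indeed, its second derivative is $\ell''(y+r)-\ell''(y-r)$, and
$\ell''(y)=-1+\theta^2/\cosh^2\theta y$ is strictly decreasing in $|y|$.
\end{enumerate}

\begin{lemma}
\label{key}
Let $0<a<b$, $t=(a+b)/2$ and $P_y(r)=f(y+r)-f(y-r)I(r<t)$. There is
$\lambda\geq0$ such that $P_a(r)>\lambda P_b(r)$ for all $r>0$.
\end{lemma}

\begin{proof}
Put $m=(b-a)/2$, so that $L(m,t\pm r)=\ell(b\pm r)-\ell(a\pm r)$.

\emph{Case 1: $L(m,t)\leq0$.} By (F2), $L(m,y)>L(m,t)$ for $0<y<t$, and
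$L(m,y)<L(m,t)$ for $y>t$. Take $\lambda=f(a)/f(b)$. Then
$f(a-r)<\lambda f(b-r)$ for $0<r<t$, and $f(a+r)>\lambda f(b+r)$ for all $r>0$.

\emph{Case 2: $L(a,t)\geq0$.} By (F2), $L(a,r)>0$ for $0<r<t$. Hence $P_a>0$,
and we take $\lambda=0$.

\emph{Case 3: $L(m,t)>0>L(a,t)$.} Here $f(t+a)<f(t-a)$, so $\ell'$ is negative
somewhere in $(0,t+a)$. By (F1), $f$ is strictly decreasing on $[t+a,\infty)$.
The required inequality therefore holds for $r\geq t$ with any
$\lambda\in[0,1]$.

For $r<t$ we use the following consequence of the addition formulas:
\begin{equation}
f(y+r)-f(y-r)=W(y,r)\left[\tanh\theta r-\frac{\tanh yr}{\tanh\theta y}\right],
\label{hyp}
\end{equation}
where
\[
W(y,r)=2f(y)\tanh(\theta y)\cosh(yr)\,e^{-r^2/2}\cosh(\theta r)>0 .
\]
Since $L(m,t)>0$, (\ref{hyp}) gives $\tanh mt<\tanh\theta m$, so $t<\theta$. For
$r<\theta$ the ratio $\tanh yr/\tanh\theta y$ is strictly increasing in $y$,
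because $y$ times its logarithmic derivative is
\[
\frac{2yr}{\sinh2yr}-\frac{2y\theta}{\sinh2y\theta}>0 .
\]
It follows that $P_a(r)>h(r)P_b(r)$ for $0<r<t$, where
\[
h(r)=\frac{W(a,r)}{W(b,r)}
=\frac{f(a)\tanh\theta a}{f(b)\tanh\theta b}\cdot\frac{\cosh ar}{\cosh br}.
\]
The function $h$ is decreasing, and $0<h<1$ because $f(a)<f(b)$. By (F2) there
is $r_0\in[0,t]$ such that $P_b$ is positive on $(0,r_0)$ and negative on
$(r_0,t)$. Then $h(r)P_b(r)\geq h(r_0)P_b(r)$ on $(0,t)$, and we take
$\lambda=h(r_0)$.
\end{proof}

\begin{lemma}
\label{one}
For this $f$, $K=2$ and any loss, equations (\ref{ee}) have at most one solution
with $\mu_1<0<\mu_2$, and such a solution has $\mu_1=-\mu_2$.
\end{lemma}

\begin{proof}
Up to reflection, an asymmetric solution is $\{-a,b\}$ with $0<a<b$. Its
equations are $\int\psi P_a=\int\psi P_b=0$, contrary to Lemma \ref{key}.

If $\{\pm y\}$ is a solution, then
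$\int\psi(r)[f(y+r)-f(y-r)I(r<y)]\,dr=0$. Suppose that this holds for $y=a$ and
$y=b$, with $a<b$. Since $a<t<b$, the integrand is at least $\psi P_a$ for
$y=a$ and at most $\psi P_b$ for $y=b$. This gives the contradiction
$0\geq\int\psi P_a>\lambda\int\psi P_b\geq0$.
\end{proof}

\subsection*{Proof of Theorem \ref{gauss}}

(i) Choose coordinates in which the given pair is $\cA=\{\pm t\be_1\}$. At least
one mean is then off the first axis. By Lemma \ref{rotate}, for every $r$,
\[
P(D\leq r)=\pi g(\bth_1)+(1-\pi)g(\bth_2)
<\pi g(-\|\bth_1\|\be_1)+(1-\pi)g(\|\bth_2\|\be_1).
\]
The right side is the probability of $D\leq r$ under a mixture $F'$ whose means
lie on the first axis at distance
$\delta'=\|\bth_1\|+\|\bth_2\|\geq\delta=\|\bth_1-\bth_2\|$. Apply the map of
Lemma \ref{contract} to the first coordinate and leave the others unchanged.
After composing with rigid motions, we get a $1$-Lipschitz map $\Lambda$ that
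carries $F'$ to $F$ and the first axis to the line through $\bth_1$ and
$\bth_2$. Since $D(\Lambda\bx,\Lambda\cA)\leq D(\bx,\cA)$ and $\Lambda$ does not
depend on $r$, the pair $\Lambda\cA$ strictly dominates $\cA$.
\medskip

\noindent(ii) By (i) and Lemma \ref{basic}, a minimizer is
$\{\mu_1\be_1,\mu_2\be_1\}$ with $\mu_1<\mu_2$. For pairs on the axis,
$D^2=D_1^2+Q$. Here $D_1=D(x_1,\{\mu_1,\mu_2\})$, and $Q\sim\chi^2_{p-1}$ is
independent of $x_1$ ($Q=0$ if $p=1$). Thus domination on the line implies
domination in $\mathbb{R}^p$, and strictness is preserved. Moreover
$R_\rho=E\rho(Q^{1/2})+E\widetilde\rho(D_1)$, where $\widetilde\rho$ is the loss
with derivative
\[
\widetilde\psi(y)=E\left[\psi\left((y^2+Q)^{1/2}\right)y\,(y^2+Q)^{-1/2}\right].
\]
Let $\rho$ be the associated loss at the minimizer. By Lemma \ref{first},
$(\mu_1,\mu_2)$ solves (\ref{ee}) with $\widetilde\psi$ in place of $\psi$. After
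a reflection we may assume $|\mu_1|\leq\mu_2=b$. There are three cases.

If $\mu_1<0$, Lemma \ref{one} gives $\mu_1=-b$, as claimed.

Suppose that $\mu_1>0$. The intervals of radius $r$ around $\mu_1$ and $-\mu_1$
have the same probability, and the second has the smaller intersection with
$[b-r,b+r]$. So $\{-\mu_1,b\}$ dominates $\{\mu_1,b\}$ and is also a minimizer.
This contradicts the first case.

Suppose that $\mu_1=0$. The first equation in (\ref{ee}) says that
$\widetilde\psi$ vanishes beyond $b/2$. The second then gives $L(b,r)\geq0$ for
some $r>0$. By (F2), the derivative $2\ell'(b)$ of $L(b,\cdot)$ at zero is
positive, so by (F1) $f$ is strictly increasing on $[0,b]$. For $0<a<b/3$, the
condition $r<(a+b)/2$ implies $|a-r|<a+r<b$. Hence, on the line and for
$r\neq(a+b)/2$,
\[
-\frac{\partial}{\partial a}T(r,\{-a,b\})
=f(a+r)-f(a-r)I\left(r<(a+b)/2\right)>0 .
\]
Thus $\{-b/3,b\}$ strictly dominates $\{0,b\}$, a contradiction.
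\medskip

\noindent(iii) Let $\cA$ minimize one of the criteria, with associated loss
$\rho$. By the proof of (ii), $\cA$ and all the minimizers of $R_\rho$ are
symmetric solutions of the same equations. They coincide by Lemma \ref{one}, and
Lemma \ref{U} applies.
\medskip

\noindent(iv) Write $t=\theta+\delta$. By symmetry, $D$ is distributed as
\[
\min\left(\|\bz-\delta\be_1\|,\ \|\bz+(\theta+t)\be_1\|\right).
\]
Take minimizers $t_n=\theta_n+\delta_n$ with $\theta_n\to\infty$ and
$\delta_n\to\delta\in[-\infty,\infty]$. The tail functions converge to that of
$\|\bz-\delta\be_1\|$, or to $1$ if $\delta$ is infinite. For $\delta\neq0$ this
limit is everywhere larger than the tail function of $\|\bz\|$. Comparing with
the choice $t=\theta_n$ and using Lemma \ref{basic}, we get $\delta=0$.

Let $s_0$ be the M scale of $\|\bz\|$. For $(\delta,s)$ near $(0,s_0)$ and large
$\theta$, the balls of radius $c_js$ around the two centers are disjoint, so
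\[
G_j=1-s^p\int\left(1-\rho_j(\|\by\|)\right)
\left[\varphi(s\by+\delta\be_1)+\varphi(s\by+(2\theta+\delta)\be_1)\right]d\by .
\]
The integral is over a bounded set. Hence $G_j$ converges in $C^2$ to
$G_j^\infty=E\rho_j(\|\bz-\delta\be_1\|/s)$ as $\theta\to\infty$. At $(0,s_0)$
we have $\partial_\delta G_j^\infty=0$ and
\[
\partial_\delta^2G_j^\infty=E\left[\rho_j(\|\bz\|/s_0)(z_1^2-1)\right]
=p^{-1}\mathrm{Cov}\left(\rho_j(\|\bz\|/s_0),\|\bz\|^2\right)>0 .
\]
By the implicit function theorem, $S_\kappa^2$ converges in $C^2$ near
$\delta=0$ to a function whose second derivative at $0$ is
\[
(s_0^2/B)\left[(A+2\kappa)\partial_\delta^2G_1^\infty
+B\partial_\delta^2G_2^\infty\right]>0 .
\]
So for large $\theta$ it is strictly convex on a fixed interval that contains
all its minimizers.
\medskip

\noindent(v) Unions of two closed balls form a Vapnik--Chervonenkis class
\citep[Chapter II]{Pollard84}. Therefore the empirical version of $T(r,\cA)$
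converges a.s.\ to $T(r,\cA)$, uniformly in $r$ and $\cA$. On this event, take
any subsequence of the sample centers along which each center converges or tends
to infinity, and let $\cA$ be the set of finite limits. By Lemma \ref{basic}(b),
the minimal sample scale converges to $S_0(\cA)$, read as infinity if $\cA$ is
empty. It is also bounded by the sample scale of a fixed population minimizer,
which converges to $\min S_0$. Thus $\cA$ is a minimizer, and by (ii) it is
$\{\pm t\be_1\}$ with $t>0$. Every such pair has bisector $\{x_1=0\}$.
\ \rule{0.5em}{0.5em}

\section*{Appendix III: Log-concave densities}

\subsection*{Proof of Theorem \ref{line}}

Write $J=(x_-,x_+)$ and $\ell=\log f$, and take $f=0$ outside $J$. By
log-concavity, for $r>0$ and $y\in J$,
\begin{equation}
\frac{f(y+r)}{f(y)}\ \text{is nonincreasing in }y,\qquad
\frac{f(y-r)}{f(y)}\ \text{is nondecreasing in }y. \label{mlr}
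\end{equation}

\noindent(i) The functions $F(F^{-1}(u)\pm r)$ are locally Lipschitz on $(0,1)$,
and their derivatives are a.e.\ the ratios (\ref{mlr}) at $y=F^{-1}(u)$. So
$F(\mu_k+r)$ is concave in $u_k$ and $F(\mu_k-r)$ is convex in $u_k$. The
positive part of a convex function is convex, so (\ref{tail}) is convex. The
claims about criteria 1 and 2 follow from their integral expressions. For the M
scale, note that $\{S_M\leq s\}=\{E\rho_1(D/s)\leq1/2\}$.
\medskip

\noindent(ii) By Lemmas \ref{basic} and \ref{first}, a minimizer of any
criterion has $K$ points in the closure of $J$ and solves (\ref{ee}). No center
is an endpoint of $J$, for then exactly one of the two terms in its equation
would have a nonzero integral. So the minimum of $R_\rho$ is attained in the
region of (i). By convexity, every solution in that region attains it.

For uniqueness we compare two solutions at a center of largest displacement, in
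the spirit of the classical proofs for convex losses. Let $\mu\neq\nu$ be
solutions with centers in $J$, named so that $\delta=\max_k(\nu_k-\mu_k)>0$.
Call $k$ \emph{extreme} if $\nu_k-\mu_k=\delta$. For an extreme $k$ we have
$g_k(\nu)\leq g_k(\mu)$ and $g_{k-1}(\nu)\geq g_{k-1}(\mu)$. With (\ref{mlr}),
this gives
\begin{align*}
\frac{f(\nu_k+r)}{f(\nu_k)}I(r<g_k(\nu))
&\leq\frac{f(\mu_k+r)}{f(\mu_k)}I(r<g_k(\mu)),\\
\frac{f(\nu_k-r)}{f(\nu_k)}I(r<g_{k-1}(\nu))
&\geq\frac{f(\mu_k-r)}{f(\mu_k)}I(r<g_{k-1}(\mu)).
\end{align*}
Both $\mu$ and $\nu$ satisfy the $k$th equation, so these are equalities for
almost every $r\in(0,c)$. Consequently the numbers
\[
d_+=\min(c,\,g_k(\mu),\,x_+-\mu_k),\qquad
d_-=\min(c,\,g_{k-1}(\mu),\,\mu_k-x_-)
\]
do not change when $\mu$ is replaced by $\nu$. Also $\ell(y+\delta)-\ell(y)$ is
constant for $\mu_k-d_-<y<\mu_k+d_+$. As $\ell$ is concave, it is affine on
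$(\mu_k-d_-,\nu_k+d_+)$, with some slope $\beta$. The $k$th equation becomes
\[
\int_0^{d_+}\psi(r)e^{\beta r}dr=\int_0^{d_-}\psi(r)e^{-\beta r}dr .
\]
By reflecting the line and exchanging $\mu$ and $\nu$ if necessary, we may
assume $\beta\geq0$.

If $\beta>0$, then $d_+<d_-\leq c$. If $\beta=0$, then $f$ has more than one
mode, so $c=\infty$ by hypothesis, while $d_+<\infty$ because $f$ is integrable.
In both cases $d_+<c$. Since $d_+$ is finite and $d_+\leq x_+-\nu_k$, we also
have $d_+<x_+-\mu_k$. Therefore $k<K$ and $g_k(\mu)=d_+\leq g_k(\nu)$, which
makes $k+1$ extreme. The interval of affinity for $k+1$ starts at $\mu_k+d_+$,
so it overlaps the one for $k$ and has the same slope. The argument can then be
repeated indefinitely, which is impossible with $K$ centers.
\medskip

\noindent(iii) A minimizer of any criterion solves (\ref{ee}) in $J$ for its
associated loss. By (ii) it is the only minimizer of that risk, and Lemma
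\ref{U} applies. If $f$ is symmetric, the reflected set has the same risk, so it
is the same set. \ \rule{0.5em}{0.5em}

\subsection*{Proof of Theorem \ref{converse}}

We use only losses with $c=1$ and continuous $\psi$. For their risks, Lemma
\ref{basic}(c) and the derivation of (\ref{ee}) need no condition on the tails
of $f$.

Let $J_0$ be an interval of length less than one on which $\ell''>0$. Let $\mu$
minimize the risk for $\psi_0(r)=r(1-r^2)^2I(r<1)$. The minimal risk tends to
zero as $K\to\infty$, whereas the risk is bounded away from zero if a fixed
interval contains no center. So for large $K$ each third of $J_0$ contains a
center. Fix such a $K$, and an index $k$ with
$\mu_{k-1},\mu_k,\mu_{k+1}\in J_0$.

We now make $\psi$ small at $g_{k-1}$ and $g_k$ while keeping $\mu$ a solution.
Let $\mathbf{P}(r)\in\mathbb{R}^K$ be the vector of brackets in (\ref{ee}), which
is bounded on $(0,1)$. Consider the vectors $\int\chi\mathbf{P}$, for continuous
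$\chi$ with compact support in $(0,1)\setminus\{g_{k-1},g_k\}$. They form a
subspace of $\mathbb{R}^K$. Being closed, it contains $\int_0^1\chi\mathbf{P}$
for every bounded measurable $\chi$. Choose compactly supported
$\chi_1,\dots,\chi_d$ as above whose images form a basis.

Let $\eta_n$ be continuous with values in $(0,1]$, equal to $1/n$ at $g_{k-1}$
and $g_k$, and equal to $1$ at distance more than $1/n$ from these points. Then
$\int\eta_n\psi_0\mathbf{P}\to\int\psi_0\mathbf{P}=\mathbf{0}$. Hence there are
coefficients $a_{nj}\to0$ such that $\psi=\eta_n\psi_0+\sum_ja_{nj}\chi_j$
satisfies $\int\psi\mathbf{P}=\mathbf{0}$. For large $n$ this $\psi$ is positive
on $(0,1)$. It defines a bounded loss $\rho$ for which $\mu$ solves (\ref{ee}).

Differentiate the $k$th left side of (\ref{ee}) in $\mu_k$, write $f'=\ell'f$,
and use the $k$th equation to subtract the constant $\ell'(\mu_k)$. Since $\ell'$
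is increasing on $J_0$, we obtain
\begin{align*}
\frac{\partial^2R_\rho}{\partial\mu_k^2}
={}&\tfrac12\psi(g_k)f(\mu_k+g_k)+\tfrac12\psi(g_{k-1})f(\mu_k-g_{k-1})\\
&-\int_{\mu_k-g_{k-1}}^{\mu_k+g_k}\psi(|y-\mu_k|)\,
|\ell'(y)-\ell'(\mu_k)|\,f(y)\,dy .
\end{align*}
As $n\to\infty$, the first two terms tend to zero and the integral has a
positive limit. For large $n$ the second derivative is negative, so $\mu$ is not
a local minimizer. \ \rule{0.5em}{0.5em}

\end{document}
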